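\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Correlated Equilibria of the Many-Pool Miner's Dilemma:\\ Uniqueness for Small Pools and the Tight Bound for Minority Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the miner's dilemma, mining pools infiltrate one another with miners who collect rewards and withhold blocks. Wang and Chen let a fraction $p$ of the infiltrators betray their sender, and proved that the two-pool game has a unique pure equilibrium, with price of anarchy at most $2$. They conjectured the same for $N$ pools and asked about mixed equilibria. We study any number of pools that may randomize, correlate their attacks, or learn over time. Let $\delta$ be the largest pool's share of the network. We prove that if $\delta$ is below an absolute constant, then for every $p<1$ the game has exactly one correlated equilibrium, and it is pure. For all $\delta\le 1/2$, we prove that every coarse correlated equilibrium has price of anarchy in $(1,2]$. If also $p\le 1/2$, the upper bound is $1/(1-(1-p)\delta)$, which is attained for every $N$. Finally, for all parameters, we determine the total infiltration in every coarse correlated equilibrium by an explicit formula, up to a root-mean-square error of $O(\delta^{3/2})$.
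\end{abstract}

\section{Introduction}

The security of Bitcoin \cite{nakamoto} rests on the computing power spent on finding blocks. Most of this power is organized in pools, which pay their members for partial solutions. A member can therefore be paid while discarding every full solution. Eyal \cite{eyal} showed that a pool profits from sending such members into rival pools. The resulting game is the miner's dilemma, and its price of anarchy ($\PoA$) measures the mining power that the attacks destroy.

For two pools, Alkalay-Houlihan and Shah \cite{as} bounded the pure $\PoA$ by $3$. Wang and Chen \cite{wc} obtained the tight range $(1,2]$ and the uniqueness of the pure equilibrium, in a model where some infiltrators betray and submit their full solutions. They conjectured both statements for $N$ pools, and proposed the study of mixed equilibria.

A bound for pure equilibria protects the network only if pools actually reach one. Managers may instead randomize, react to common signals, or keep adjusting to past revenue. The solution concepts for such behavior are correlated and coarse correlated equilibria. Two obstacles keep the standard tools from applying to them here. First, rewards are defined by an $N\times N$ linear system, and Rosen's uniqueness criterion \cite{rosen} is reported to fail already for two pools \cite{wc}. Second, welfare is not the sum of payoffs: if all miners belong to pools, the total reward does not depend on the waste.

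We get around both obstacles by constructing deviations whose total gain can be bounded at every strategy profile. Normalize the network's power to $1$. Let $\delta=m_1\ge\dots\ge m_N$ be the pool sizes, $M$ their sum, and $p\in[0,1)$ the betrayal parameter. Our main contributions are as follows.
\begin{enumerate}
\item There is an absolute constant $\delta_0>0$ such that every game with $\delta\le\delta_0$ has a unique correlated equilibrium, which is pure. In particular it has no other pure or mixed Nash equilibrium. (Theorem \ref{unique})
\item If no pool has a majority, every coarse correlated equilibrium has $\PoA\in(1,2]$. If also $p\le1/2$, then $\PoA\le 1/(1-(1-p)\delta)$, with equality for $N$ equal pools that make up the network. (Theorem \ref{poa})
\item For all parameters, the total infiltration in every coarse correlated equilibrium is
\[
M\cdot\max_{k}\frac{m_1+\dots+m_k}{k+1}
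\]
up to a root-mean-square error of $O(\delta^{3/2})$. (Theorem \ref{law})
\end{enumerate}
For $\delta\le\delta_0$, the first two results prove the conjecture of \cite{wc} in a stronger form and settle the question about mixed equilibria. We do not prove the whole conjecture. The constant $\delta_0$ is small and we do not compute it, and the second result excludes majority pools.

Section \ref{model} describes the model. Section \ref{stationary} constructs a candidate equilibrium, and Section \ref{uniqueness} proves that it is the only correlated equilibrium. Section \ref{anarchy} bounds the price of anarchy, and Section \ref{waste} derives the formula for the total infiltration. These last two sections do not depend on Sections \ref{stationary} and \ref{uniqueness}.

\section{Related Work}

Rosenfeld \cite{rosenfeld} described block withholding as sabotage. Courtois and Bahack \cite{cb} and Luu et al.\ \cite{luu} showed that an attacker can profit by splitting its power between honest mining and infiltration. Eyal \cite{eyal} defined the game for $N$ pools, showed that honest mining is not an equilibrium, and found a symmetric equilibrium for identical pools. The welfare bounds of \cite{as,wc} concern pure equilibria of two pools. Chen et al.\ \cite{chen} showed that paying block finders a bonus fraction of at least $\delta$ makes honest mining an equilibrium. Recent work studies richer withholding strategies and other payout rules \cite{du1,du2}.

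Liu \cite{liu} proved that linear Cournot oligopoly has a unique correlated equilibrium. Neyman \cite{neyman} and Ui \cite{ui} gave general results for games with a strictly concave potential and for games satisfying Rosen's condition. Among small pools, the attackers of one victim behave approximately like Cournot competitors, and we borrow from this literature the idea of moving each player toward the equilibrium. Our task is to make it work for the exact game, at all profiles and uniformly in $N$.

Bounding the inefficiency of learning by summing fixed deviations goes back to \cite{blum,roughgarden}. The use of convexity in the opponents' strategies comes from socially concave games \cite{edmn}; see also \cite{np} for Cournot markets. We need this convexity only for a one-parameter family of deviations.

\section{Model}
\label{model}

There are $N\ge2$ pools with powers $\delta=m_1\ge\dots\ge m_N>0$ and $M=\sum_i m_i\le1$. The remaining power $t=1-M$ mines honestly and cannot be attacked. Pool $i$ sends power $x_{ij}\ge0$ to each pool $j\neq i$, subject to $\sum_j x_{ij}\le m_i$. We set $x_{ii}=0$ and write
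\[
a_i=\sum_j x_{ij},\qquad b_i=\sum_j x_{ji},\qquad n_i=m_i+b_i,\qquad X=\sum_i a_i=\sum_i b_i .
\]

\subsection{Betrayal and Reward Functions}

As in \cite{wc}, a fraction $p\in[0,1)$ of the infiltrators submit their full solutions to the victim. Put $q=1-p$. The wasted power is $qX$, and the effective power of the network is $D=1-qX$. Pool $i$ maximizes its reward per unit of power, $r_i$, which is defined by
\begin{equation}\label{reward}
n_i r_i=\frac{m_i-a_i+pb_i}{D}+\sum_j x_{ij}r_j .
\end{equation}
If $D=0$, which requires $p=t=0$, all rewards are zero.

Let $L=L(x)=\operatorname{diag}(n)-x$, and let $\mathbf e_j$ be the $j$th unit vector.

\begin{lemma}\label{basic}
The matrix $L$ has a nonnegative inverse, and $\pi_{ij}=m_i(L^{-1})_{ij}$ satisfies $\sum_i\pi_{ij}=1$. Put $u=L^{-1}b$ and $v=\mathbf 1-u$.
\begin{enumerate}
\item[(a)] We have $0\le u_i\le1$ and $\sum_i m_iu_i=X$. If $D>0$, then $r_i=(1-qu_i)/D$.
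\item[(b)] If another profile $x'$ has vectors $u',v'$, then
\[
L(x)(u'-u)=\sum_{k,j}(x'_{kj}-x_{kj})(v'_j\mathbf e_j+u'_j\mathbf e_k).
\]
\item[(c)] If $Lw=f$, then $\sum_j m_j|w_j|\le\sum_j|f_j|$ and $\sum_j n_jw_j^2\le4\sum_j f_j^2/n_j$. The second bound also holds for principal submatrices of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{basic}]
The off-diagonal entries of $L$ are nonpositive, and column $j$ sums to $m_j>0$. Hence $L^{-1}\ge0$ and $m^{T}L^{-1}=\mathbf 1^{T}$. This gives the column sums of $\pi$, the identity $\sum_i m_iu_i=X$, and the first bound in (c). Since $L\mathbf 1=m+b-a$, we have $Lv=m-a\ge0$ and $L(\mathbf 1-qu)=m-a+pb$, which proves (a). Part (b) follows by subtracting $L(x)u=b$ from $L(x')u'=b'$. Finally,
\[
w^{T}Lw\ge\sum_j\Big(n_j-\frac{a_j+b_j}2\Big)w_j^2\ge\frac12\sum_j n_jw_j^2 ,
\]
and Cauchy--Schwarz gives the second bound in (c).
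\end{proof}

\subsection{Equilibria and Deviations}

A \emph{deviation} of pool $i$ is a measurable map $x_i\mapsto y_i$ from its strategy set to itself. Write $r_i'=r_i(y_i,x_{-i})$. A distribution over profiles is a \emph{correlated equilibrium} if $\E r_i'\le\E r_i$ for every pool and every deviation. It is a \emph{coarse correlated equilibrium} if this holds for all constant deviations. Every pure or mixed Nash equilibrium is of both kinds. Following \cite{as,wc}, we define the price of anarchy of an equilibrium as
\[
\PoA=\frac{M}{M-q\,\E X}.
\]

Let $S=1-t/D$, with $S=1$ if $t=0$. Then $\sum_i m_ir_i\le S$, with equality when $D>0$. Given one deviation for each pool, define the \emph{gain}
\[
\Gamma(x)=\sum_i m_ir_i'-S .
\]
Every correlated equilibrium satisfies $\E\Gamma\le0$. So does every coarse correlated equilibrium if the deviations are constant.

Write $|y_i|=\sum_j y_{ij}$. Whenever we use $\Gamma$, we will have $|y_i|<m_i$ for all $i$. Put $\Delta_i=a_i-|y_i|$ and $u_i'=u_i(y_i,x_{-i})$. Summing the identities $(D+q\Delta_i)r_i'=1-qu_i'$ with weights $m_i$ gives, for $D>0$,
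\begin{equation}\label{gain}
\frac Dq\,\Gamma=X-\sum_i m_iu_i'-\sum_i m_ir_i'\Delta_i .
\end{equation}
The next lemma disposes of profiles with a great deal of infiltration.

\begin{lemma}\label{far}
If $X\ge1/2$ and $\delta+\sum_i|y_i|\le1/12$, then $\Gamma\ge q/24$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{far}]
Row $i$ of $Lv=m-a$ gives $1-u_i'\ge(m_i-|y_i|)/n_i$. By Cauchy--Schwarz,
\[
\sum_i m_i(1-u_i')\ge\frac{M^2}{M+X}-\sum_i|y_i|=M-X+\frac{X^2}{M+X}-\sum_i|y_i|\ge M-X+\delta+\frac1{12}.
\]
Since $\Delta_i\le\delta$, we get $\sum_i m_ir_i'\ge(D-t+q\delta+q/12)/(D+q\delta)\ge S+q/24$.
\end{proof}

Throughout, the constants in $O(\cdot)$ and $\lesssim$ are absolute. In particular they do not depend on $N$, $p$ or the pool sizes.

\section{Existence of a Stationary Profile}
\label{stationary}

By Lemma \ref{basic}, the derivative of $m_ir_i$ in $x_{ij}$ is $-qF_{ij}/D$, where
\[
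F_{ij}=\pi_{ij}v_j+\pi_{ii}u_j-m_ir_i\qquad(i\ne j).
\]
We first find a profile that satisfies the first-order conditions. We do not yet claim that it is an equilibrium.

\begin{lemma}\label{candidate}
If $\delta$ is below an absolute constant, there is a profile at which $F_{ij}\ge0$ and $x_{ij}F_{ij}=0$ for all $i\ne j$, and the following hold.
\begin{enumerate}
\item[(a)] For all $j$, we have $a_j<m_j$, $u_j\le2\delta$, $b_j\le2m_ju_j$, $r_j=1+O(\delta)$ and $\pi_{jj}=1-O(\delta)$.
\item[(b)] The numbers $\xi_i=\max_j x_{ij}/m_j$ satisfy $\xi_i\le m_i$, $\sum_i\xi_i\lesssim\delta$, and $\pi_{ij}\le2\xi_i$ for $j\ne i$.
\item[(c)] Each pool is attacked by $O(1/\delta)$ pools.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{candidate}]
Let $\mathcal K$ be the compact convex set of profiles with $b_j\le m_j/10$ for all $j$. By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_{\mathcal K}(x-F(x))$ has a fixed point $x$. It satisfies $\sum_{i,j}F_{ij}(x)(x'_{ij}-x_{ij})\ge0$ for all $x'\in\mathcal K$. Decreasing one coordinate shows that $x_{ij}>0$ implies $F_{ij}\le0$. We will use the equation $L^{-1}L=I$ in the form
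\begin{equation}\label{adjoint}
n_j\pi_{ij}=m_i\mathbf 1_{i=j}+\sum_k\pi_{ik}x_{kj}.
\end{equation}

On $\mathcal K$ we have $\pi_{ii}\ge m_i/n_i\ge10/11$ and $r_i\le10/9$. Hence
\begin{equation}\label{attacker}
x_{ij}>0\quad\Longrightarrow\quad u_j\le2m_i .
\end{equation}
A pool that is not attacked has $u_j=\sum_kx_{jk}u_k/m_j$, so $u_j\le2\delta$ for every $j$. Together with $u_j\ge b_j/n_j$, this gives the bounds on $b_j$, $r_j$ and $\pi_{jj}$ in (a).

If $x_{ij}>0$, insert $u_j\ge x_{ij}/n_j$ and $\pi_{ij}\ge\pi_{ii}x_{ij}/n_j$ into $F_{ij}\le0$. This yields $x_{ij}\le(1/2+O(\delta))m_im_j$, so $\xi_i\le m_i$ and $a_i<m_i$. Also $b_j<m_j/10$. Every coordinate can therefore be increased within $\mathcal K$, so $F\ge0$ and $x_{ij}F_{ij}=0$.

For (b), equation \eqref{adjoint} gives $\pi_{ij}\le\xi_i+4\delta\max_{k\ne i}\pi_{ik}$ for $j\ne i$, so $\pi_{ij}\le2\xi_i$. Let $l$ minimize $u_l$. If $i\ne l$ and $x_{ij}>0$, then $F_{ij}=0\le F_{il}$ implies $\pi_{ij}v_j\le\pi_{il}$. Thus $\xi_i\le2\pi_{il}$, and $\sum_i\xi_i\le\delta+2(1-\pi_{ll})\lesssim\delta$.

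For (c), by \eqref{attacker} pool $j$ has at most $2(M-m_j)/u_j$ attackers. It suffices to show $u_j\gtrsim\delta(M-m_j)$. For $i\ne j$, equation \eqref{adjoint} gives $\pi_{ij}\le b_j/n_j\le u_j$, so $F_{ij}\ge0$ implies $u_j\ge m_i/3$. Hence $u_j\ge\delta/3$ for all $j\ne1$.

It remains to treat $j=1$, where we may assume $u_1<\delta/24$. Then $m_i<\delta/8$ for all $i\ne1$, and by \eqref{attacker} these pools attack only pool $1$. For $j\ne1$ we obtain $n_ju_j=x_{1j}+x_{j1}u_1$, so $x_{1j}\ge m_j(u_j-u_1)\ge m_j\delta/4$. Therefore
\[
2\delta u_1\ge n_1u_1\ge\sum_jx_{1j}u_j\ge\delta^2(M-m_1)/12 . \qedhere
\]
\end{proof}

\section{Uniqueness of Correlated Equilibrium}
\label{uniqueness}

\begin{theorem}\label{unique}
There is an absolute constant $\delta_0>0$ such that every $N$-pool miner's dilemma with $\delta\le\delta_0$ and $p\in[0,1)$ has exactly one correlated equilibrium. It is a pure Nash equilibrium.
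\end{theorem}

Let $x^*$ be the profile of Lemma \ref{candidate}. In this section $\pi$, $\xi$, $F$ and all starred quantities refer to $x^*$. The quantities $a,b,n,X,D$ refer to an arbitrary profile $x$. For a constant $s\in(0,1/20]$ to be fixed later, define
\[
h=x-x^*,\qquad z_{ij}=\min\{h_{ij},\,8m_im_j\},\qquad y=x^*+sz,\qquad d=x-y=h-sz .
\]
Row $y_i$ depends only on $x_i$, and $0\le y\le(1-s)x^*+sx$. So $x_i\mapsto y_i$ is a deviation with $|y_i|<m_i$. The numbers $h_{ij},z_{ij},d_{ij}$ have the same sign, and
\[
|z_{ij}|\le\min\{|h_{ij}|,8m_im_j\},\qquad(1-s)|h_{ij}|\le|d_{ij}|\le|h_{ij}|.
\]
We will show that, for an absolute constant $c>0$ and every profile $x$,
\begin{equation}\label{lyap}
\Gamma(x)\ge c\,q\sum_{i,j}h_{ij}^2 .
\end{equation}
Implied constants below do not depend on $s$.

\subsection{Distance from the Stationary Profile}

Call a pair $(i,j)$ \emph{dead} if $u_j^*>2m_i$, and \emph{live} otherwise. By Lemma \ref{candidate}(a), a dead pair has $F_{ij}\ge u_j^*/3$, hence $x^*_{ij}=0$ and $h_{ij}\ge0$. Put
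\begin{gather*}
g_j=b_j-b_j^*,\qquad A_i=\sum_j|h_{ij}|,\qquad C_j=\sum_i|h_{ij}|,\\
\cB=\sum_j\frac{g_j^2}{n_j},\qquad \cD=\sum_{(i,j)\text{ dead}}h_{ij}u_j^*,\qquad \cH_i=\sum_j\frac{h_{ij}^2}{n_j},\qquad \cZ=\sum_{i,j}\frac{z_{ij}^2}{n_j},
\end{gather*}
and $\cN=\cB+\cD+\sum_i\cH_i$. Since $\sum_jn_j\le2$, we have $A_i^2\le2\cH_i$ and $(X-X^*)^2\le2\cB$.

\begin{lemma}\label{distance}
The following estimates hold.
\begin{align*}
&\text{(a) } \cN\lesssim\cB+\cD+\cZ, &&\text{(b) } \sum_j\frac1{n_j}\Big(\sum_iz_{ij}\Big)^2\lesssim\cB+\cD,\\
&\text{(c) } \sum_j\frac{C_j^2}{n_j}\lesssim\frac{\cN}{\delta}, &&\text{(d) } \sum_i\frac1{m_i}\Big(\sum_j|h_{ij}|u_j^*\Big)^2\lesssim\delta\cN .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{distance}]
Call column $j$ \emph{heavy} if $b_j>2b_j^*$, and \emph{light} otherwise. A heavy column has $b_j\le2g_j$ and $C_j\le3g_j$. So heavy columns contribute $O(\cB)$ to $\sum_i\cH_i$ and to the sum in (b).

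In a light column, a live pair has $h_{ij}\le2b_j^*\le4m_ju_j^*\le8m_im_j$, so $z_{ij}=h_{ij}$. Let $\sigma_j$ be the sum of $h_{ij}$ over the dead pairs of that column. Then $\sigma_j\le2b_j^*$, so $\sigma_j^2/n_j\le4u_j^*\sigma_j$. The dead entries have sum of squares at most $\sigma_j^2$, and $|\sum_iz_{ij}|\le|g_j|+\sigma_j$. This proves (a) and (b).

For (c), write $C_j=g_j+2\sum_{i:\,h_{ij}<0}|h_{ij}|$. The last sum has $O(1/\delta)$ terms by Lemma \ref{candidate}(c), so Cauchy--Schwarz applies.

For (d), the live part of the inner sum is at most $2m_iA_i$, and $\sum_im_iA_i^2\lesssim\delta\cN$. The dead part is at most $2\delta m_i$, so its square divided by $m_i$ is at most $2\delta$ times itself. These terms add up to at most $2\delta\cD$.
\end{proof}

\subsection{Propagation of Losses}

Next we bound the change in $u$. Let $\|w\|^2=\sum_jn_jw_j^2$, and put
\[
w=u(x)-u^*,\qquad w^i=u(y_i,x_{-i})-u^*,\qquad \omega^i=w^i-w .
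\]
Lemma \ref{basic}(b) with $x'=(y_i,x_{-i})$ gives
\begin{equation}\label{omega}
n_j\omega^i_j=-d_{ij}\,v_j(y_i,x_{-i})+\sum_kx_{jk}\omega^i_k\qquad(j\ne i).
\end{equation}

\begin{lemma}\label{propagation}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\|w\|^2\lesssim\cB+\delta\cN$.
\item[(b)] $n_iw^i_i=g_iv_i^*+f_i$, where $\sum_if_i^2/n_i\lesssim s^2\cB+\delta\cN$. In particular $\sum_in_i(w^i_i)^2\lesssim\cN$.
\item[(c)] $\sum_i\|\omega^i\|^2\lesssim\cN$. In particular $\|w^i\|^2\lesssim\cN$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{propagation}]
Lemma \ref{basic}(b) with $x'=x^*$ gives $(L(x)w)_j=g_jv_j^*+\sum_kh_{jk}u_k^*$. Now (a) follows from Lemmas \ref{basic}(c) and \ref{distance}(d).

For (b), compare row $i$ of $Lu=b$ at the profiles $(y_i,x_{-i})$ and $x^*$. This gives the stated identity with
\[
f_i=s\sum_jz_{ij}u_j^*+\sum_jy_{ij}w^i_j .
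\]
Lemma \ref{distance}(d) handles the first sum. For the second, $y_{ij}\le(\xi_i+8sm_i)m_j$. Also $\sum_jm_j|w_j|\le\|w\|$, and $\sum_jm_j|\omega^i_j|\le A_i$ by Lemma \ref{basic}(b,c). So the contribution of the second sum is at most a constant times
\[
\sum_i\frac{(\xi_i+sm_i)^2}{m_i}\big(\|w\|^2+A_i^2\big)\lesssim(\delta+s^2)\|w\|^2+\delta\cN\lesssim s^2\cB+\delta\cN .
\]

For (c), view \eqref{omega} as a linear system in the unknowns $\omega^i_j$ with $j\ne i$, and apply Lemma \ref{basic}(c). Since $\sum_jx_{ji}^2/n_j\le b_i$, we get $\|\omega^i\|^2\lesssim\cH_i+n_i(w^i_i-w_i)^2$. Sum over $i$ and use (a) and (b).
\end{proof}

\subsection{The Total Gain}

\begin{proof}[Proof of Theorem \ref{unique}]
We first prove \eqref{lyap}. We have $\sum_i|y_i|\le2\delta+s$ and $\sum h_{ij}^2\le4$, so Lemma \ref{far} covers the case $X\ge1/2$. Assume $X<1/2$. Call a quantity \emph{negligible} if it is $O(\sqrt\delta\,\cN)$.

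Let $h^i$ be the matrix $h$ with row $i$ replaced by $sz_i$. Lemma \ref{basic}(b), applied to $x^*$ and $(y_i,x_{-i})=x^*+h^i$, gives the exact expansion
\[
m_iw^i_i=\sum_{k,j}h^i_{kj}(\pi_{ij}v_j^*+\pi_{ik}u_j^*)-Q_i,\qquad Q_i=\sum_{k,j}h^i_{kj}(\pi_{ij}-\pi_{ik})w^i_j .
\]
The columns of $\pi$ sum to one, so
\[
\sum_im_iw^i_i=X-X^*-\sum_{i,j}d_{ij}(\pi_{ij}v_j^*+\pi_{ii}u_j^*)-\sum_iQ_i .
\]
Substituting into \eqref{gain}, we obtain
\begin{equation}\label{expansion}
\frac Dq\,\Gamma=\sum_{i,j}d_{ij}F_{ij}+\sum_iQ_i-\sum_im_i(r_i'-r_i^*)\Delta_i .
\end{equation}
Every term of the first sum is nonnegative, and the dead pairs contribute at least $\cD/4$. In the last sum, $|\Delta_i|\le A_i$ and $|r_i'-r_i^*|\lesssim|w^i_i|+|X-X^*|+A_i$. Since $\sum_im_iA_i^2\lesssim\delta\cN$, that sum is negligible by Cauchy--Schwarz.

Consider $Q_i$. The terms containing off-diagonal entries of $\pi$ are bounded by $4\xi_i\sum_jC_j|w^i_j|$. Their total over $i$ is $O(\delta\sqrt{\cN/\delta}\sqrt{\cN})$, which is negligible. The remaining terms equal $\pi_{ii}(g_iw^i_i-s\sum_jz_{ij}w^i_j)$. Replacing each $\pi_{ii}$ by $1$ changes their total by at most
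\[
O(\delta)\Big(\sum_i|g_iw^i_i|+\sum_jC_j|w_j|+\sum_i\sqrt{\cH_i}\,\|\omega^i\|\Big),
\]
which is also negligible. So, up to a negligible error,
\begin{equation}\label{three}
\sum_iQ_i=\sum_ig_iw^i_i-s\sum_jw_j\sum_iz_{ij}-s\sum_{i,j}z_{ij}\omega^i_j .
\end{equation}
Again up to negligible errors, the first term is at least $(1-O(s))\cB$ by Lemma \ref{propagation}(b). The second is at least $-O(s)(\cB+\cD)$ by Lemmas \ref{distance}(b) and \ref{propagation}(a).

For the third term we use \eqref{omega}. Since $z_{ij}d_{ij}\ge(1-s)z_{ij}^2$ and $v_j(y_i,x_{-i})=1-u_j^*-w^i_j\ge0$,
\[
-\sum_{i,j}z_{ij}\omega^i_j\ge(1-s)(1-2\delta)\cZ-\sum_{i,j}\frac{z_{ij}^2}{n_j}|w^i_j|-\sum_{i,j,k}\frac{|z_{ij}|}{n_j}x_{jk}|\omega^i_k| .
\]
Recall that $|z_{ij}|/n_j\le8m_i$ and $\sum_im_i^2\le\delta$. The middle sum is at most $8\sum_im_i\sqrt{\cH_i}\,\|w^i\|$, which is negligible. In the last sum, fix $i$. The heavy columns $k$ contribute at most
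\[
16m_i\sum_{k\text{ heavy}}g_k|\omega^i_k|\le16m_i\sqrt{\cB}\,\|\omega^i\| .
\]
By Cauchy--Schwarz with weights $x_{jk}$, the light columns contribute at most
\[
\Big(\sum_j\frac{a_jz_{ij}^2}{n_j^2}\Big)^{1/2}\Big(\sum_{k\text{ light}}b_k(\omega^i_k)^2\Big)^{1/2}\lesssim\sqrt{\delta\cH_i}\,\|\omega^i\| .
\]
Both bounds have negligible sums over $i$, by Lemma \ref{propagation}(c).

Combining these estimates with \eqref{expansion} and \eqref{three}, we find an absolute constant $C$ with
\[
\frac Dq\,\Gamma\ge\Big(\frac14-Cs\Big)(\cB+\cD)+\frac s2\cZ-C\sqrt\delta\,\cN .
\]
Fix $s\le1/(8C)$. By Lemma \ref{distance}(a), the right side is at least a positive constant times $\cN$ once $\delta\le\delta_0$. Since $D\le1$ and $n_j\le1$, this proves \eqref{lyap}.

A correlated equilibrium has $\E\Gamma\le0$, so by \eqref{lyap} it is concentrated on $x^*$. It remains to check that $x^*$ is an equilibrium. At a profile $(x_i,x^*_{-i})$, our deviations leave the other pools' strategies unchanged. Hence \eqref{lyap} says that pool $i$ can strictly improve on every $x_i\ne x_i^*$. A best response to $x^*_{-i}$ exists by continuity and compactness, so it is $x_i^*$.
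\end{proof}

\section{Price of Anarchy}
\label{anarchy}

We now allow pools of any size up to half of the network.

\begin{theorem}\label{poa}
In every $N$-pool miner's dilemma with $\delta\le1/2$ and $p\in[0,1)$, every coarse correlated equilibrium has $\PoA\in(1,2]$. If $p\le1/2$, then
\[
\E X\le\delta M\qquad\text{and}\qquad\PoA\le\frac1{1-(1-p)\delta}.
\]
For every $N\ge2$, these two bounds are attained when $m_1=\dots=m_N=1/N$. In particular the range $(1,2]$ is tight.
\end{theorem}

The proof uses \emph{proportional} deviations, $y_{ij}=\eta m_j$ for all $j\ne i$. Put $\kappa=1/q$ and
\[
Y=X-a_i+\eta(M-m_i),\qquad T=m_i(1+\eta)+b_i,\qquad\varepsilon=m_i-\eta(1-m_i).
\]
Here $Y$ is the total infiltration after the deviation, and $\varepsilon>0$ implies $|y_i|<m_i$. By the identity $\sum_jm_ju_j=Y$, row $i$ of $Lu=b$ becomes $n_iu_i'=b_i+\eta(Y-m_iu_i')$. Therefore
\begin{equation}\label{prop}
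u_i'=\frac{b_i+\eta Y}{T},\qquad r_i'=\frac{\kappa-1+(m_i(1+\eta)-\eta Y)/T}{\kappa-Y}=1+\frac{(\varepsilon+b_i)Y-b_i}{T(\kappa-Y)} .
\end{equation}
So the other pools affect the deviator only through the two numbers $T$ and $Y$.

\begin{lemma}\label{convex}
Let $\kappa\le2$, $\varepsilon>0$ and $0\le\eta\le3\varepsilon$. Then the first expression for $r_i'$ in \eqref{prop} is a convex function of $(T,Y)$ on $\{T>0,\ T\ge\eta,\ Y<1\}$. It is strictly convex if $\eta<3\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{convex}]
With $K=\kappa-Y$ and $c=(\kappa-1)\eta-\varepsilon\in[-\varepsilon,2\varepsilon]$, the function is
\[
\frac{\kappa-1}K+\frac\eta T-\frac c{KT}.
\]
Its Hessian has diagonal entries $2((\kappa-1)T-c)/(K^3T)$ and $2(\eta K-c)/(KT^3)$, and off-diagonal entry $-c/(KT)^2$. Both $(\kappa-1)T-c$ and $\eta K-c$ are at least $\varepsilon$ on the domain. So the determinant is at least $(4\varepsilon^2-c^2)/(KT)^4$.
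\end{proof}

\subsection{Symmetric Case}

The extremal example is a symmetric equilibrium of the kind found by Eyal \cite{eyal}. We verify it against all deviations and for all $p$.

\begin{lemma}\label{symmetric}
If $m_1=\dots=m_N=1/N$, then $x_{ij}=1/(N^2(N-1))$ for $i\ne j$ is a pure Nash equilibrium with $X=1/N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{symmetric}]
All rewards equal $1$ at this profile. Let pool $i$ switch to any $y_i$, and let $Y$ be the new total infiltration. From $Lv=m-a$ and $\sum_kv_k=N(1-Y)$, we get
\[
v_j=\frac{1/N-1/N^2+(1-Y)/(N(N-1))}{1/N+1/N^2+y_{ij}}\qquad(j\ne i).
\]
For fixed $|y_i|$, an equal split minimizes $\sum_{j\ne i}v_j$ and hence maximizes $v_i$ and $r_i$. An equal split is a proportional deviation, with $\varepsilon=1/N-|y_i|$, $b_i=1/N^2$ and $Y=1/N-1/N^2+|y_i|$. Then $(\varepsilon+b_i)Y-b_i=-(|y_i|-1/N^2)^2$, so $r_i'\le1$ by \eqref{prop}.
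\end{proof}

\subsection{General Case}

Assume $\delta\le1/2$ and $\kappa\le2$. We will bound each $r_i'$ from below by a tangent plane, chosen so that the weighted sum of these bounds is controlled by $X$ alone. For $\theta\in[\delta/2,\delta]$, put
\[
V=1-\theta,\qquad\beta=\theta V,\qquad X_0=M\theta,\qquad Z=\kappa-X_0,\qquad\bar r=\frac{\kappa-\theta}Z\le1,
\]
and $e_i=(\bar rm_i-\beta)_+$, $P=\sum_ie_i$, $\zeta=\delta-\theta$.

At $\theta=\delta$ we have $e_i\le\delta m_i$, with equality only if $m_i=\delta$. So $P\le\theta-\zeta$ there. At $\theta=\delta/2$ we have $P\ge0=\theta-\zeta$. By continuity we can fix $\theta$ with
\begin{equation}\label{theta}
P=\theta-\zeta .
\end{equation}
If $\zeta=0$, then $M=1$ and all pools have size $\delta$.

Call pool $i$ \emph{active} if $e_i>0$. Inactive pools will deviate to $\eta_i=0$. For every pool, write
\[
\varphi_i=\sqrt{1+\eta_i(m_i-X_0)/m_i},\qquad\lambda_i=\frac3{4-3m_i}.
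\]
Since $m_i\le\min\{1/2,2\theta\}$, we have $\lambda_i\le1.2$ and $V\lambda_i\le0.9$.

\begin{lemma}\label{intensity}
For each active pool there is $\eta_i\in(0,\lambda_im_i]$ with
\begin{equation}\label{eta}
\frac{V\eta_i}{\varphi_i}=e_i+\frac{m_iV(\varphi_i-1)}Z .
\end{equation}
It satisfies $\eta_i\le3\varepsilon$ and $\eta_i\le m_i\varphi_i/V$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{intensity}]
Drop the index $i$. The condition $\eta\le\lambda m$ is equivalent to $\eta\le3\varepsilon$. On this range $m\varphi^2=\varepsilon+(1-X_0)\eta>0$. Using this identity, \eqref{eta} can be rewritten as
\[
\frac{\kappa-1}Z\Big(m-\frac{V\eta}\varphi\Big)+\frac{1-X_0}Z\Big(\frac{V\varepsilon}{(1-X_0)\varphi}\Big)=\beta .
\]
The left side is a convex combination of the two brackets, and at $\eta=0$ it equals $\bar rm>\beta$. A solution exists if both brackets are at most $\beta$ at $\eta=\lambda m$.

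For the first bracket we need $\lambda/\varphi+\theta/m-1/V\ge0$. Since $X_0\ge m\theta$, we have $\varphi\le1+\lambda mV/2$. Hence $\lambda/\varphi\ge2-\varphi/\lambda\ge2/3+m-mV/2$. Also
\[
\frac\theta m-\frac1V=\frac\theta m\Big(1-\frac mV\Big)-1\ge-\frac12-\frac m{2V}.
\]
The sum of the two bounds is $1/6+\frac m2(2-V-1/V)\ge1/6-m/4>0$.

For the second bracket, $V/(1-X_0)\le\bar r$ and $\varepsilon\le0.4m$, so it is at most $0.4(\beta+e)/\varphi$. Adding $e\le\theta-\zeta$ and $e\le\delta-\beta=\zeta+\theta^2$ gives $e\le\theta(1+\theta)/2\le1.5\beta$. This suffices if $\varphi\ge1$. If $\varphi<1$, then $\beta<m<\theta$. In that case $e\le\theta^2\le\beta$ and $\varphi^2\ge1-1.2\theta^2\ge0.7$, which again suffices.

Finally, consider a solution $\eta$. If $\varphi\ge1$, then $V\eta/\varphi\le V\lambda m\le m$. If $\varphi<1$, then $V\eta/\varphi\le e\le m$ by \eqref{eta}.
\end{proof}

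The tangent planes will lose $Vm_i(1-\varphi_i)^2$ for pool $i$. The choice \eqref{theta} keeps this loss small enough.

\begin{lemma}\label{loss}
Every pool satisfies $V(1-\varphi_i)^2\le\zeta^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{loss}]
Inactive pools have $\varphi_i=1$. Let $i$ be active and drop the index.

\emph{Case 1: $\varphi\le1$.} Then $m\le X_0\le\theta$ and $e/m\le1-\beta/\theta=\theta$. By \eqref{eta},
\[
2(1-\varphi)\le\frac{1-\varphi^2}\varphi=\frac{(X_0-m)\eta}{m\varphi}\le\frac{\theta(\theta-m)}V .
\]
So it suffices to show $\theta(\theta-m)\le2\sqrt V\zeta$.

Suppose $\theta\le2/5$, and put $\gamma=1-\beta/\delta=\theta+V\zeta/\delta$. Every pool has $e_j\le\gamma m_j$, and our pool has $e\le\gamma m-\beta(\delta-m)/\delta$. Summing gives $\theta-\zeta\le\gamma-\beta(\delta-m)/\delta$. This rearranges to
\[
\theta(\theta-m)\le(V+\delta/V)\zeta\le1.5\zeta\le2\sqrt V\zeta .
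\]
Suppose instead $\theta>2/5$. Then $P=2\theta-\delta>0.3>1-3\beta$, so at most two pools are active. Hence $\theta-\zeta\le\delta+m-2\beta$. This gives $\theta-m\le2\zeta-\theta(1-2\theta)\le2\zeta$, so $\theta(\theta-m)\le\zeta\le2\sqrt V\zeta$.

\emph{Case 2: $\varphi=1+\chi$ with $\chi>0$.} Put $\tau=t\theta$, so that $m-X_0\le\delta-M\theta=\zeta+\tau$. From $2\chi\le\varphi^2-1\le\lambda(m-X_0)$ we get $\chi\le0.3$ and $2\chi\le\lambda(\zeta+\tau)$.

If $\tau\le V\chi$, then $1.1\chi\le\lambda\zeta$, and $V\chi^2\le(0.9\cdot1.2/1.21)\zeta^2\le\zeta^2$.

Now let $V\chi<\tau$. Put $\gamma=e_1/\delta$, so that $e_j\le\gamma m_j$ for all $j$ and $M\gamma\ge\theta-\zeta$. Since $\bar r=1-\tau/Z$, we have $e_1=\zeta+\theta^2-\delta\tau/Z$. Thus
\[
(\zeta+\tau)\gamma=e_1-\theta M\gamma\le(1+\theta)\zeta-\delta\tau/Z .
\]
Multiplying \eqref{eta} by $(m-X_0)/m$ gives
\[
V\chi\,\frac{2+\chi}{1+\chi}\le(\zeta+\tau)\Big(\gamma+\frac{V\chi}Z\Big)\le(1+\theta)\zeta-\frac\tau Z(\theta-V\chi).
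\]
We have $(2+\chi)/(1+\chi)\ge2-\chi$, $Z\le2$ and $V\chi<\tau\le\theta$. Therefore
\[
V\chi\Big(2+\frac\theta2-\frac{3\chi}2\Big)\le(1+\theta)\zeta .
\]
The left side is strictly increasing in $\chi\in[0,0.3]$. If $\chi>\zeta/\sqrt V$, it would exceed
\[
\zeta\Big(\sqrt V\Big(2+\frac\theta2\Big)-\frac{3\zeta}2\Big)\ge\zeta\big(1.25+0.8\theta-0.3\theta^2\big)\ge(1+\theta)\zeta ,
\]
where we used $\sqrt V\ge1-0.6\theta$ and $\zeta\le1/2-\theta$. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poa}]
If $\E X=0$, then \eqref{prop} shows that a small $\eta>0$ is a profitable deviation. So $\PoA>1$. If $p>1/2$, then $X\le M$ gives $\PoA\le1/p<2$. Lemma \ref{symmetric} gives the claims of attainment and tightness. It remains to prove $\E X\le\delta M$ for $p\le1/2$.

Let pool $i$ deviate proportionally with intensity $\eta_i$. By Lemmas \ref{convex} and \ref{intensity}, the function $Zm_ir_i'$ lies above its tangent plane at $(T,Y)=(m_i\varphi_i/V,\,X_0)$. At that point its value is $m_i(\kappa-1+V\varphi_i)$, and its slope in $T$ is $-V^2$. By \eqref{eta}, its slope in $Y$ is
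\[
\beta_i=\frac{m_i(\kappa-1+V\varphi_i)}Z-\frac{V\eta_i}{\varphi_i}=\bar rm_i-e_i=\min\{\bar rm_i,\beta\}.
\]
Insert the actual values of $T$ and $Y$, and use $2\varphi_i=1+\varphi_i^2-(1-\varphi_i)^2$. The terms linear in $\eta_i$ cancel, because $V(m_i-X_0)-V^2m_i+\beta(M-m_i)=0$. What remains is
\[
Zm_ir_i'\ge m_i(\kappa-\theta^2)-V^2b_i+\beta_i(X-X_0-a_i)-Vm_i(1-\varphi_i)^2 .
\]
Now sum over $i$. We have $\sum_i\beta_i=\bar rM-P$, $\sum_i\beta_ia_i\le\beta X$ and $V^2+\beta=V$. With Lemma \ref{loss}, this gives
\[
Z\sum_im_ir_i'\ge M(\kappa-\theta^2)-VX+(\bar rM-P)(X-X_0)-M\zeta^2 .
\]
The function $S=1-\kappa t/(\kappa-X)$ is concave in $X$, so its tangent at $X_0$ gives
\[
ZS\le\kappa M-X_0-(1-\bar rM)(X-X_0).
\]
Subtracting and using \eqref{theta}, we obtain at every profile
\begin{equation}\label{certificate}
Z\,\Gamma\ge(\theta-P)(X-X_0)-M\zeta^2=\zeta\,(X-\delta M).
\end{equation}
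The deviations are constant, so $\E\Gamma\le0$. If $\zeta>0$, this proves $\E X\le\delta M$.

If $\zeta=0$, all pools have size $\delta=1/N$. Then $\varphi_i=1$, $\eta_i=\delta^2/V$ and $\varepsilon=\delta V$, so $\eta_i<3\varepsilon$. By \eqref{certificate}, $\Gamma=0$ almost surely, so every tangent inequality is almost surely an equality. Strict convexity forces $T=\delta/V$, that is, $b_i=\delta^2$ for all $i$. Hence $X=\delta$ almost surely.
\end{proof}

\section{Wasted Mining Power}
\label{waste}

Theorem \ref{poa} is a worst case over pool sizes. The next theorem estimates the total infiltration, and so the waste $qX$, for each given list of sizes. It bounds the waste from below as well as from above.

\begin{theorem}\label{law}
Let $\theta_0=\max_{k}(m_1+\dots+m_k)/(k+1)$. For all pool sizes and all $p\in[0,1)$, every coarse correlated equilibrium satisfies
\[
\E\,(X-M\theta_0)^2=O(\delta^3).
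\]
\end{theorem}

Since $\delta/2\le\theta_0<\delta$, the relative error is $O(\sqrt\delta/M)$. So when small pools hold a fixed share of the network, the best and the worst equilibrium waste asymptotically the same amount, and this amount is of order $q\delta$.

\begin{proof}[Proof of Theorem \ref{law}]
We may assume that $\delta$ is below an absolute constant, since $|X-M\theta_0|\le1$. Let pool $i$ deviate proportionally with $\eta_i=(m_i-\theta_0)_+$, and write $T_i,Y_i$ for the quantities in \eqref{prop}. The definition of $\theta_0$ gives
\[
\sum_i\eta_i=\max_k\,(m_1+\dots+m_k-k\theta_0)=\theta_0 .
\]
It suffices to prove that at every profile
\begin{equation}\label{quadratic}
\Gamma/q\ge(X-M\theta_0)^2/24-O(\delta^3).
\end{equation}
Lemma \ref{far} covers $X\ge1/2$, so let $X<1/2$.

Then $Y_i\le X+\delta\le2/3$, and $1-u_i'\le r_i'\le1+3Y_i$. Since $|y_i|\le\eta_i$,
\[
m_ir_i'\Delta_i\le m_i\Delta_i+3m_ia_iY_i+\eta_im_iu_i' .
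\]
By \eqref{prop}, $(1+\eta_i)m_iu_i'\le b_i-b_i^2/T_i+\eta_iY_i$. Insert both bounds into \eqref{gain} and use $Y_i=X-\Delta_i$:
\[
\frac Dq\,\Gamma\ge\sum_i\frac{b_i^2}{T_i}-\theta_0X-\sum_i\min\{m_i,\theta_0\}\Delta_i-3\delta(X+\delta)^2 .
\]
Only pools with $m_i>\theta_0$ have $y_i\ne0$, and $\sum_i|y_i|\ge\theta_0(M-\delta)$. So the second sum is at most $\theta_0X-\theta_0^2(M-\delta)$. The first sum is at least $X^2/M'$, where $M'=\sum_iT_i$ lies between $M$ and $M+X+\delta^2\le2$. Therefore
\[
\frac Dq\,\Gamma\ge\frac{(X-M'\theta_0)^2}{M'}-O\big(\delta(X+\delta)^2\big)\ge\frac{(X-M\theta_0)^2}4-O\big(\delta(X+\delta)^2\big).
\]
Finally, $(X+\delta)^2\lesssim(X-M\theta_0)^2+\delta^2$ and $1/2\le D\le1$. This gives \eqref{quadratic}.
\end{proof}

Our results also apply to repeated play. The bounds on $X$ in Theorems \ref{poa} and \ref{law} use only $\E\Gamma\le0$, for a continuous function $\Gamma$. If every pool has vanishing average regret against each fixed strategy, these bounds therefore hold for every weak limit of the empirical distribution of play. If $\delta\le\delta_0$ and regret also vanishes against each Lipschitz deviation, then \eqref{lyap} shows that the time average of $\sum_{i,j}(x_{ij}-x^*_{ij})^2$ tends to zero.

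\section{Conclusion}

We have analyzed the miner's dilemma with betrayal for any number of pools, without assuming pure play. Among sufficiently small pools, the game has a single correlated equilibrium, and its waste is given asymptotically by a formula in the largest pools' shares whenever the pools hold a fixed share of the network. Among minority pools, randomization, correlation and no-regret learning cannot push the price of anarchy above $2$.

Three questions are not answered here. The first is whether the correlated equilibrium remains unique for $\delta>\delta_0$. The second is whether the bound $2$ holds for coarse correlated equilibria when one pool has a majority. The third is whether $\E X\le\delta M$ holds for $p>1/2$, where Lemma \ref{convex} no longer applies.

\begin{thebibliography}{99}
\bibitem{as} C. Alkalay-Houlihan and N. Shah. The pure price of anarchy of pool block withholding attacks in Bitcoin mining. AAAI, 2019.
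\bibitem{blum} A. Blum, M. Hajiaghayi, K. Ligett and A. Roth. Regret minimization and the price of total anarchy. STOC, 2008.
\bibitem{chen} Z. Chen, B. Li, X. Shan, X. Sun and J. Zhang. Discouraging pool block withholding attacks in Bitcoins. arXiv:2008.06923, 2020.
\bibitem{cb} N. Courtois and L. Bahack. On subversive miner strategies and block withholding attack in Bitcoin digital currency. arXiv:1402.1718, 2014.
\bibitem{du1} M. Doger and S. Ulukus. Temporary power adjusting withholding attack. arXiv:2604.14135, 2026.
\bibitem{du2} M. Doger and S. Ulukus. All-out attack: Optimal block withholding under pay-per-share scheme. arXiv:2607.01209, 2026.
\bibitem{edmn} E. Even-Dar, Y. Mansour and U. Nadav. On the convergence of regret minimization dynamics in concave games. STOC, 2009.
\bibitem{eyal} I. Eyal. The miner's dilemma. IEEE Symposium on Security and Privacy, 2015.
\bibitem{liu} L. Liu. Correlated equilibrium of Cournot oligopoly competition. Journal of Economic Theory 68, 1996.
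\bibitem{luu} L. Luu, R. Saha, I. Parameshwaran, P. Saxena and A. Hobor. On power splitting games in distributed computation: The case of Bitcoin pooled mining. IEEE CSF, 2015.
\bibitem{np} U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs.\ Bertrand. SAGT, 2010.
\bibitem{nakamoto} S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.
\bibitem{neyman} A. Neyman. Correlated equilibrium and potential games. International Journal of Game Theory 26, 1997.
\bibitem{rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica 33, 1965.
\bibitem{rosenfeld} M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.
\bibitem{roughgarden} T. Roughgarden. Intrinsic robustness of the price of anarchy. Journal of the ACM 62, 2015.
\bibitem{ui} T. Ui. Correlated equilibrium and concave games. International Journal of Game Theory 37, 2008.
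\bibitem{wc} Q. Wang and Y. Chen. The tight bound for pure price of anarchy in an extended miner's dilemma game. arXiv:2101.11855, 2021. Extended abstract in AAMAS, 2021.
\end{thebibliography}

\end{document}
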